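# Decoupling the Modes of a Tensor Elliptical Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ elliptical tensors of fixed order $K\ge2$ with known centre, dimensions $p_1\ge\dots\ge p_K\ge2$ and $p=\prod_kp_k$ entries each. The Kronecker factors of the scatter matrix and the radial law are arbitrary. Suppose that $p_1\to\infty$, $\log n\le p_1$, $p\ge p_1^{1+\alpha}$ and $np\ge p_1^{2+\alpha}$ for some fixed $\alpha>0$. We show that the spatial signs can be transformed into $K$ arrays whose joint law approaches, in total variation, that of $K$ independent Gaussian samples, each observed up to a scalar. The $k$th sample has the $k$th factor as its covariance and has size $(1-o(1))np/p_k$. Under the same conditions, the full sizes $np/p_k$ are attainable if and only if $p_1^2p_2/(np)\to0$. When this ratio is bounded away from zero, the fraction of observations that must be given up has exact order $p_1^2/(np)$. For example, one $d\times d\times d$ tensor yields three asymptotically independent Gaussian samples of size $d^2-Cd$, and no method yields size $d^2-cd$. Scale-invariant methods for Gaussian graphical models therefore carry over to heavy-tailed tensors, jointly over the modes.

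## 1 Introduction

A tensor graphical model attaches one graph to each mode of an array. Its covariance is a Kronecker product of factors $\Sigma_1,\dots,\Sigma_K$, and the $k$th graph is the support of $\Sigma_k^{-1}$. Suppose the data were Gaussian and an oracle supplied every factor except $\Sigma_k$. Whitening and unfolding the $n$ tensors would then give $N_k=np/p_k$ independent vectors from $N(0,\Sigma_k)$. Much of the literature asks how closely this oracle can be imitated.

Zhou (2014), Sun et al. (2015) and Min et al. (2022) obtained convergence rates for sparse, well-conditioned Gaussian models. Lyu et al. (2020) developed edge tests in that setting. Franks et al. (2026) gave error bounds for the Gaussian maximum likelihood estimator without sparsity or eigenvalue conditions, and He and Cheng (2026) brought the sample requirement down to the optimal $np\gtrsim p_1^2$.

Normality is often implausible for such data. Liu et al. (2025) proposed a spatial-sign estimator for the tensor elliptical model; see Feng (2026) for related vector methods. Their proposal rests on two ideas: signs should do as well as Gaussian data, and the modes can be treated separately. They support these ideas with error bounds for one estimator, under eigenvalue and sparsity conditions and, for graph recovery, irrepresentability.

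We ask whether the two ideas hold for the statistical experiment itself. Can one elliptical data set be turned into the samples of all $K$ oracles, with those samples independent of each other? Norm bounds and limit laws for single edges do not settle this, since it concerns a joint law of growing dimension. Our contributions are as follows. They assume a known centre and fixed $K$, and the upper bounds assume $\log n\le p_1$.

(i) Up to scale, the factors of the Kronecker Tyler estimator are within total variation $C\{p_1^2p_2/(np)+p_1/p\}$ of independent Wishart matrices with the oracle degrees of freedom.

(ii) If $np\ge p_1^{2+\alpha}$, $p\ge p_1^{1+\alpha}$ and $p_1\to\infty$, a randomized correction achieves a vanishing error, whether or not the bound in (i) vanishes. It gives up a fraction $C\{p_1^2/(np)+p_1/p\}$ of each sample. This is the main result.

(iii) No transformation improves the order of the term $p_1^2p_2/(np)$ in (i), capped at one. When that term is bounded away from zero, no transformation improves the order of the loss in (ii). Both statements hold even for Gaussian data.

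To our knowledge these results are new for the tensor normal model as well.

Section 2 describes the model, the algorithm and the theorems. Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix.

**Notations:** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|$ for the Euclidean norm of a vector, a tensor or a list of tensors. The mode-$k$ product and unfolding are $\times_k$ and $(\cdot)_{(k)}$. For a $d\times d$ matrix, $\tau(A)=\operatorname{tr}(A)/d$ and $A^\circ=A-\tau(A)I$. We put $[A]=A/\|A\|_F$. Total variation distance is $\mathrm{TV}$, and $\overline{\mathrm{TV}}$ is the same distance after applying $[\cdot]$. Constants $c,C>0$ depend only on $K$, and $C_m$ may also depend on $m$.

## 2 Decoupling the Tensor Elliptical Graphical Model

Section 2.1 states the problem, Section 2.2 gives the transformation, and Section 2.3 gives its guarantees.

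### 2.1 Model settings

Let $K\ge2$ and $p_1\ge\dots\ge p_K\ge2$. We observe independent tensors with
$$\operatorname{vec}(\mathcal T_i)=\mu+v_i\Sigma^{1/2}U_i,\qquad \Sigma=\Sigma_K\otimes\dots\otimes\Sigma_1,\qquad i=1,\dots,n.$$
Here $U_i$ is uniform on the unit sphere of $\mathbb R^p$, the radius $v_i>0$ is independent of $U_i$, and each $\Sigma_k$ is positive definite. The centre is known, and we set $\mu=0$. If it is unknown, the differences $\mathcal T_{2i}-\mathcal T_{2i-1}$ follow the centred model, so our upper bounds apply with $\lfloor n/2\rfloor$ in place of $n$.

Given sizes $M_1,\dots,M_K$, let $Y_1^*,\dots,Y_K^*$ be independent matrices, where $Y_k^*$ has $M_k$ independent $N(0,\Sigma_k)$ columns. A *transformation* is a randomized map from the data to matrices $Y_k\in\mathbb R^{p_k\times M_k}$ that does not use the unknown parameters. Its error is
$$\varepsilon=\sup\ \mathrm{TV}\big(([Y_1],\dots,[Y_K]),\ ([Y_1^*],\dots,[Y_K^*])\big),\tag{2.1}$$
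where the supremum is over all factors and radial laws. The smallest possible error is a Le Cam deficiency. We normalize because the scale of a factor is not identifiable. This does not affect graphs or partial correlations.

### 2.2 Algorithm

We start from the Kronecker version of Tyler's (1987) estimator, studied by Wiesel (2012) and Soloveychik and Trushin (2016). It minimizes
$$\frac pn\sum_{i=1}^n\log\big\{\operatorname{vec}(\mathcal T_i)^\top\Sigma^{-1}\operatorname{vec}(\mathcal T_i)\big\}+\log\det\Sigma\tag{2.2}$$
over Kronecker products with $\operatorname{tr}\Sigma_k=p_k$. The minimizer depends only on the spatial signs $\mathcal T_i/\|\mathcal T_i\|$. The objective is scale invariant and geodesically convex (Wiesel, 2012).

**Algorithm 1.** *Input:* the tensors, sizes $M_k\ge p_k$, and positive diagonal matrices $\Lambda_k$.

1. Compute the minimizer $(\hat\Sigma_1,\dots,\hat\Sigma_K)$ of (2.2). Report failure unless it exists and is unique.
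2. For each $k$, draw a Haar orthogonal matrix $O_k$ and set $V_k=\hat\Sigma_k^{1/2}O_k\Lambda_kO_k^\top\hat\Sigma_k^{1/2}$.
3. For each $k$, draw a uniform $p_k\times M_k$ matrix $P_k$ with orthonormal rows, and return $Y_k=V_k^{1/2}P_k$.

All draws are independent. A failure counts towards the error (2.1).

### 2.3 Theoretical Results

Two quantities govern the results:
$$\eta=\frac{p_1^2}{np}+\frac{p_1}{p},\qquad \delta=\frac{p_1^2p_2}{np}+\frac{p_1}{p}.$$

**Assumption 1.** $\log n\le p_1$.

**Assumption 2.** $\eta\le c_0$, where $c_0>0$ is a small constant depending only on $K$, and in Theorem 2 also on $m$.

**Remark 1.** Both assumptions involve only the dimensions. Assumption 2 implies $p_k/N_k\le c_0$, so modes with $N_k<p_k$ are not covered. For comparison, the Frobenius bound of Liu et al. (2025) vanishes only when $p_k\log p_k=o(N_k)$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $M_k=N_k$ and $\Lambda_k=I$ has error $\varepsilon\le C\delta$. In particular, $([\hat\Sigma_1],\dots,[\hat\Sigma_K])$ is within total variation $C\delta$ of $([W_1],\dots,[W_K])$, where the $W_k\sim\mathrm{Wishart}(N_k,\Sigma_k)$ are independent.*

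Theorem 1 says nothing about a single cubic tensor of order three, for which $\delta\ge1$. The next theorem covers that case, and comes within an arbitrarily small power of $p_1$ of the estimation threshold $np\asymp p_1^2$.

**Theorem 2.** *Fix an integer $m\ge1$. There is a constant $\kappa=\kappa(K,m)$ such that the following holds under Assumptions 1 and 2. Put*
$$M_k=N_k-\lceil\kappa^2\eta N_k\rceil .$$
*There are matrices $\Lambda_k$, depending only on $(m,n,p_1,\dots,p_K)$, for which Algorithm 1 has error*
$$\varepsilon\le C_m\,\eta^{1/2}\big(1+p_1\eta^{m/2}\big).$$

If $np\ge p_1^{2+\alpha}$ and $p\ge p_1^{1+\alpha}$, then $m=\lceil2/\alpha\rceil$ gives $\varepsilon=O(\eta^{1/2})$.

The idea is as follows. Estimating the other modes perturbs the oracle's Wishart matrix by a small, randomly rotated matrix. Discarding observations is also such a perturbation, by a matrix beta variable. We choose $\Lambda_k$ so that the first perturbation, combined with $\Lambda_k$, matches the second in $m$ spectral moments. We then show that the Wishart noise hides the remaining difference. The matching step is a finite-dimensional relative of the failure of Cramér's theorem in free probability (Bercovici and Voiculescu, 1995). We obtain $\Lambda_k$ from a fixed-point argument in $\mathbb R^m$ and do not give a closed form.

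We next give a lower bound for all transformations. It does not need Assumptions 1 and 2.

**Theorem 3.** *Let $\eta_*=\min\{1,p_1^2/(np)\}$. There are absolute constants $c,C>0$ such that, if $np\ge C$ and $M_2\ge(1-c\eta_*)N_2$, every transformation has*
$$\varepsilon\ge c\min\Big\{1,\frac{p_1^2p_2}{np}\Big\}.$$
*This holds even if the data are tensor normal and only $[Y_2]$ is required.*

Theorem 3 has three consequences.

* The rate in Theorem 1 is optimal when $n\le p_1p_2$. Under Assumption 1 and $p/p_1\to\infty$, the full sizes are attainable with vanishing error exactly when $p_1^2p_2=o(np)$.
* If $p_1^2p_2/(np)$ is bounded away from zero, then $p_1/p\le1/p_2=O(p_1^2/(np))$. The common loss fraction in Theorem 2 then has optimal order.
* A vanishing error with a vanishing loss fraction requires $p_1^2=o(np)$. Hence the exponent $2$ in the condition $np\ge p_1^{2+\alpha}$ cannot be lowered.

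These lower bounds concern unrestricted factors.

By (2.1), a scale-invariant procedure applied to the $Y_k$ has its Gaussian distribution up to total variation $\varepsilon$. Its level, power, coverage and false discovery rate therefore change by at most $\varepsilon$. We record what this gives for the graphs. Let $r_{k,ab}$ and $\hat r_{k,ab}$ be the partial correlations of $\Sigma_k$ and $V_k$, and put $\nu_k=M_k-p_k+1$.

**Corollary 1.** *In the setting of Theorem 1 or 2, let $\beta\in(0,1)$.*

*(a) Refer $\sqrt{\nu_k}\,\hat r_{k,ab}/(1-\hat r_{k,ab}^2)^{1/2}$ to the $t_{\nu_k}$ distribution. Bonferroni's procedure at level $\beta$, over all pairs and modes, has familywise error at most $\beta+\varepsilon$.*

*(b) Put $t_k=C\{\log(p_k/\beta)/N_k\}^{1/2}$. With probability at least $1-\beta-\varepsilon$, we have $|\hat r_{k,ab}-r_{k,ab}|\le t_k$ for all $k,a,b$. If all nonzero $|r_{k,ab}|$ exceed $2t_k$, thresholding at $t_k$ then recovers all $K$ signed graphs.*

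The corollary needs no eigenvalue, degree or irrepresentability condition.

## 3 Examples

Let all modes have dimension $d\to\infty$, with $\log n\le d$. The theorems give the following conditions for a vanishing error.

| Order | Oracle size | Full size attainable | Otherwise |
|---|---|---|---|
| $K=2$ | $nd$ | iff $n/d\to\infty$ | for $d^\alpha\le n=O(d)$, the loss per mode is of order $d$ |
| $K=3$ | $nd^2$ | iff $n\to\infty$ | for bounded $n$, the loss per mode is of order $d$ |
| $K\ge4$ | $nd^{K-1}$ | always, including $n=1$ | |

For one $d\times d\times d$ tensor, Theorem 2 with $m=2$ gives three samples of size $d^2-O(d)$ with error $O(d^{-1/2})$.

In the simulation designs of Liu et al. (2025), the ratio $p_1^2p_2/(np)$ equals $0.012$, $0.01$ or $0.05$. In their two EEG groups it equals $64/77$ and $64/45$. The designs thus resemble the regime of Theorem 1, and the data that of Theorem 2. This comparison is qualitative, since we have not computed the constants or run simulations.

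## 4 Conclusion

Under conditions on the dimensions alone, a centred tensor elliptical sample can be converted into $K$ nearly independent Gaussian samples, up to scale. In the range considered, the conversion is asymptotically free exactly when $p_1^2p_2=o(np)$. When $p_1^2p_2/(np)$ stays away from zero, it costs a fraction of order $p_1^2/(np)$. We leave open whether $\eta\to0$ alone suffices for a vanishing loss, and what happens for sparse modes with $N_k<p_k$.

## 5 Appendix

The lemmas and the known results (F1)–(F4) used below are collected in Section 5.5.

In dimension $d$, let $\mathcal W_N$ be the law of $S=ZZ^\top/N$, where $Z$ is a $d\times N$ standard Gaussian matrix. The matrix $Q=S^{-1/2}Z$ is independent of $S$ and uniform on $\mathbb Q=\{Q:QQ^\top=NI\}$.

For $T\succ0$, let $\mathcal W_N^T$ be the law of $OS^{1/2}TS^{1/2}O^\top$ with $O$ Haar. Since $S^{1/2}TS^{1/2}$ and $T^{1/2}ST^{1/2}$ have the same spectrum, this is also the law of the sample covariance of $N$ draws from $N(0,OTO^\top)$, mixed over $O$.

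Split $Q=(Q_M,Q_L)$ into $M\ge d$ and $L=N-M$ columns. The sample covariance of the first $M$ columns of $Z$ is $S^{1/2}BS^{1/2}$, with $B$ as below. Hence
$$\mathcal W_M=\mathbb E\,\mathcal W_N^{B},\qquad B=\frac{Q_MQ_M^\top}{M}=I-\frac{Q_LQ_L^\top-LI}{M}.\tag{5.1}$$
For any block $Q_L$ of $L$ columns, $\mathbb E(Z_L^\top Z_L\mid Q)=Q_L^\top Q_L$. Both quantities below are convex in $Q_L^\top Q_L$, so Jensen's inequality gives
$$\mathbb E\|Q_LQ_L^\top-LI\|_F^2\le Ld(d+1),\qquad \mathbb E(\|Q_L\|_F^2-Ld)^2\le2Ld.\tag{5.2}$$

Finally, $\delta\ge\eta\ge p_1^{1-K}$. Thus Assumption 2 makes $p_1$ large, and $e^{-cp_1}\le C\eta$.

### 5.1 Proof of Theorem 1

We first treat general $M_k$ and $\Lambda_k$.

Multiplying mode $k$ of the data by an invertible matrix $J$ changes $[\hat\Sigma_k]$ to $[J\hat\Sigma_kJ^\top]$. It changes neither the other factors nor the failure event. Also, the law of the output is unchanged if $\hat\Sigma_k^{1/2}$ is multiplied on the right by a data-dependent orthogonal matrix. Since only signs are used, we may assume that the data $Z_1,\dots,Z_n$ are standard Gaussian tensors. Step 3 turns a Wishart matrix into a Gaussian sample. It therefore suffices to compare $([V_k])_k$ with $\bigotimes_k\mu_k$, where $\mu_k$ is the image of $\mathcal W_{M_k}$ under $[\cdot]$.

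Fix $k$ and write $d=p_k$, $N=N_k$ and $M=M_k$. Place the mode-$k$ unfoldings side by side to form $Z=S^{1/2}Q$, and fold $Q$ back into tensors $Q_1,\dots,Q_n$. Let $T$ be the $k$th factor estimated from these tensors.

By equivariance, $\hat\Sigma_k\propto S^{1/2}TS^{1/2}$, while the other factors and the failure event depend on $Q$ alone. We may thus take
$$V_k\propto S^{1/2}T'S^{1/2},\qquad T'=T^{1/2}O_k\Lambda_kO_k^\top T^{1/2}.$$
The joint law of the $V_j$ is invariant under orthogonal conjugation of $V_k$ alone, so we conjugate $V_k$ by a further independent Haar matrix. Given $Q$ and $O_1,\dots,O_K$, the other $V_j$ are fixed, and $V_k$ has law $\mathcal W_N^{T'}$ up to scale.

Replacing the coordinates one at a time by independent draws from the $\mu_k$ now gives
$$\varepsilon\le\sum_{k=1}^K\mathbb E\,\overline{\mathrm{TV}}\big(\mathcal W_{N_k}^{T'},\mathcal W_{M_k}\big),\tag{5.3}$$
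where the integrand is read as $1$ on failure.

For Theorem 1 we have $T'=T$ and $M=N$. By Lemmas 3(a) and 2(a), each summand is at most $C\delta+Ce^{-cp_1}\le C\delta$. ∎

### 5.2 Proof of Theorem 2

We bound one summand of (5.3). Put
$$L=N-M,\qquad\theta=\sqrt{L/N},\qquad\sigma=\theta\sqrt{d/N}.$$
Since $\eta N\ge d$, for $\kappa\ge1$ we have $L\ge\kappa^2d$ and $\kappa^2\eta\le\theta^2\le2\kappa^2\eta$. We choose $\kappa$ large first, and then $c_0$ small.

If $d\le\eta^{-1/2}$, take $\Lambda_k=I$. Lemmas 2(b) and 1 give $\mathbb E\{1_{\mathcal G'}N\|T-I\|_F^2/d\}\le Cd\eta$. By the two parts of Lemma 3, the summand is at most $C(d\eta+d\theta^2)\le C_m\eta^{1/2}$.

From now on $d>\eta^{-1/2}$, so $d$ is as large as we wish. Write $a(T)=(I-T^{-1})/\sigma$.

**Step 1: truncation.** Take the Lipschitz map of Lemma 2(b), project it in Frobenius norm onto the spectral ball of radius $C\sqrt{\eta d/N}$, and add $I$. By Lemma 1, the resulting $\bar T(Q)$ equals $T$ with probability at least $1-Ce^{-cd}$. It satisfies
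$$\|\bar T-I\|_2\le C\sigma/\kappa,\qquad\|\bar T(Q)-\bar T(Q')\|_F\le C\sigma d^{-1/2}\|Q-Q'\|_F.\tag{5.4}$$

Next consider $B$ from (5.1). With $S_L=Z_LZ_L^\top/L$ we have $Q_LQ_L^\top=LS^{-1/2}S_LS^{-1/2}$. By (F1), with probability at least $1-4e^{-d}$,
$$\|B-I\|_2\le9\sigma,\qquad\big\|a(B)+\sqrt{L/d}\,(S_L-I)\big\|_2\le C\theta.\tag{5.5}$$
On the set $\{\|B-I\|_2\le9\sigma\}$ we have $\|Q_L\|_2^2\le10L$. There $B$ is Lipschitz in $Q$ with constant $C\sqrt L/N=C\sigma d^{-1/2}$. Extend it by Kirszbraun's theorem and project onto the same spectral ball. This gives $\bar B$, with the same Lipschitz constant and with $\|a(\bar B)\|_2\le10$.

**Step 2: matching moments.** Let $f$ be the semicircle density on $[-2,2]$, and let $s\in\mathbb R^m$ list its first $m$ moments. For $y\in\mathbb R^m$ there is a unique polynomial $\pi_y$ of degree at most $m$ such that $\pi_yf$ has mass one and moments $y$. It is affine in $y$, and $\pi_s=1$. Hence there is $r=r(m)>0$ such that $\pi_y\ge1/2$ on $[-2,2]$ whenever $\|y-s\|_\infty\le r$.

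For such $y$, let $J(y)$ be the diagonal matrix of the quantiles of $\pi_yf$ at the levels $(i-\frac12)/d$, $i=1,\dots,d$. It is continuous in $y$, and
$$\|J(y)\|_2\le2,\qquad|\tau(J(y)^j)-y_j|\le2^{j+1}/d\quad(j\le m).$$
Put $\Lambda(y)=(I-\sigma J(y))^{-1}$ and $\bar T_y=\bar T^{1/2}O\Lambda(y)O^\top\bar T^{1/2}$. Since $\Lambda(y)$ is diagonal, we may take $O$ Haar on $SO(d)$. Then
$$a(\bar T_y)=a(\bar T)+\bar T^{-1/2}OJ(y)O^\top\bar T^{-1/2}.\tag{5.6}$$
By (5.4), this is within $C/\kappa$ of $OJ(y)O^\top$ in spectral norm. Define
$$\Psi_j(y)=\mathbb E\,\tau\big(a(\bar T_y)^j\big),\qquad b_j=\mathbb E\,\tau\big(a(\bar B)^j\big),\qquad j\le m.$$
The map $\Psi$ is continuous, and $\|\Psi(y)-y\|_\infty\le r/2$ once $\kappa$ and $d$ are large. By (5.5), (F4) and the symmetry of $f$, also $\|b-s\|_\infty\le r/2$ once $\kappa$ and $d$ are large and $\theta$ is small.

Thus $y\mapsto b+y-\Psi(y)$ maps the cube $\|y-s\|_\infty\le r$ into itself. Brouwer's theorem gives a point $y$ with $\Psi(y)=b$. Set $\Lambda_k=\Lambda(y)$. This choice involves no unknown parameter.

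**Step 3: comparison.** By (5.4) and (5.6), for $j\le m$ the function $\operatorname{tr}a(\bar T_y)^j$ is $C_m$-Lipschitz in $Q$ and $C_m\sqrt d$-Lipschitz in $O$. Its variance is at most $C_m$ by (F2). The same holds for $\operatorname{tr}a(\bar B)^j$. The means agree, so with $\bar B$ drawn independently,
$$\mathbb E\max_{j\le m}\big|\operatorname{tr}a(\bar T_y)^j-\operatorname{tr}a(\bar B)^j\big|\le C_m.$$
By (5.1), convexity of total variation and Lemma 4, the summand of (5.3) is at most
$$\mathbb E\,\mathrm{TV}\big(\mathcal W_N^{\bar T_y},\mathcal W_N^{\bar B}\big)+Ce^{-cd}\le C_m\theta(1+d\theta^m)+Ce^{-cd}.$$
Since $\theta\le2\kappa\eta^{1/2}$ and $e^{-cd}\le C/d\le C\eta^{1/2}$, the theorem follows. ∎

### 5.3 Proof of Theorem 3

We use a Bayes decision problem, as Axelrod et al. (2022) do for sample amplification. A good transformation would have to predict the oracle's regression estimate, and the unknown first mode prevents this.

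Write $N=N_2$ and $M=M_2$. By discarding columns we may assume $M\le N$. Put
$$a'=\lfloor p_1/2\rfloor,\qquad a=\min\{a',N_1\},\qquad b=\min\{\lfloor p_2/2\rfloor,\lfloor1/\eta_*\rfloor\}.$$
Then $aa'\asymp\eta_*np$, $b\eta_*\asymp\min\{1,p_1^2p_2/(np)\}$, $b\eta_*\le1$ and $b^2\le N/2$. Also $b/N\le(np)^{-1/3}$. To see this, use $b\le p_2$ when $p_2\le(np)^{1/3}$, and $b\le1/\eta_*$ otherwise.

Let $J_1(\Xi)$ add $\Xi$ times the first $a$ coordinates of $\mathbb R^{p_1}$ to the last $a'$. Let $J_2(\Gamma)$ add $\Gamma$ times the first $b$ coordinates of $\mathbb R^{p_2}$ to the next $b$. In both families, multiplying matrices adds their arguments. Consider the data
$$Z\times_1J_1(\Xi)\times_2J_2(\Gamma),$$
where $Z$ is a standard Gaussian sample. Give $\Xi$ and $\Gamma$ independent $N(0,t^2)$ entries. Below, $o(1)$ refers to $t\to\infty$ with all dimensions fixed.

Let $X_1$ and $X_2$ be the first two $b\times N$ blocks of rows in the mode-2 unfolding of $Z$. Put $G=X_1X_1^\top$, $P=X_2X_1^\top$ and $\xi=PG^{-1}$. Thus $\xi$ is the error of the oracle's least squares estimate of $\Gamma$.

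Let $\tilde\Gamma$ be the least squares estimate computed from $[Y_2]$, set to zero if undefined, and let $v=\tilde\Gamma-\Gamma-\xi$. By Lemma 3(b) in dimension $2b$,
$$\mathrm{TV}(\xi+v,\xi)\le\varepsilon+Cb(N-M)/N.\tag{5.7}$$

**Step 1: $v$ cannot be small.** Let $\Pi$ be the projection onto the span of the first $a$ mode-1 slices of $Z$, viewed as vectors in $\mathbb R^{N_1}$. Obtain $Z^{(1)}$ by replacing each of the last $a'$ slices $z_l$ by $(I-\Pi)z_l$. Then $Z=Z^{(1)}\times_1J_1(\zeta)$ for some $\zeta=\zeta(Z)$.

The data are a function of $(Z^{(1)},\Xi+\zeta,\Gamma)$. The law of $(Z,\Xi+\zeta,\Gamma)$ is within total variation $o(1)$ of that of $(Z,\Xi,\Gamma)$. Up to this error, $\tilde\Gamma-\Gamma$ is therefore independent of $Z$ given $Z^{(1)}$. Let $Z'$ be a conditionally independent copy of $Z$ given $Z^{(1)}$, with associated $G',P',\xi'$. For $x>0$,
$$\mathbb P(\|\xi-\xi'\|_F\ge2x)\le2\,\mathbb P(\|v\|_F\ge x)+o(1).\tag{5.8}$$

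Each entry of $P-P'$ or $G-G'$ has the form
$$\sum_l(z_l-z_l')^\top H(z_l+z_l'),\qquad H=\tfrac12(e_ie_j^\top+e_je_i^\top)\otimes I_{N_1/p_2}.$$
Given $\Pi$, the vectors $z_l-z_l'$ and $z_l+z_l'$ are independent Gaussians with covariances $2\Pi$ and $4I-2\Pi$. The entry is thus a centred Gaussian quadratic form, with conditional variance between $4a'\operatorname{tr}(\Pi H^2)$ and $8a'\operatorname{tr}(\Pi H^2)$. Its conditional fourth moment is at most $C$ times its squared variance.

The variable $\operatorname{tr}(\Pi H^2)$ has mean $\asymp a/p_2$. It is a nonnegative combination of squared coordinates of uniform unit vectors, so its second moment is at most three times its squared mean. Each entry therefore has second moment $\asymp aa'/p_2\asymp\eta_*N$, and fourth moment at most $C(\eta_*N)^2$. The Paley–Zygmund inequality gives an absolute $c_1>0$ with
$$\mathbb P\big(\|P-P'\|_F^2\ge cb^2\eta_*N\big)\ge c_1.$$

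By Markov's inequality and (F1), with probability at least $1-c_1/2$,
$$\|G-G'\|_F^2\le Cb^2\eta_*N,\qquad\|G\|_2\le2N,\qquad\|\xi'\|_2\le C\sqrt{b/N}.$$
Now $P-P'=(\xi-\xi')G+\xi'(G-G')$, and $b/N$ is small. Together with (5.8), this gives
$$\mathbb P\big(N\|v\|_F^2\ge cb^2\eta_*\big)\ge c_1/4-o(1).\tag{5.9}$$

**Step 2: a nonzero $v$ can be detected.** Obtain $Z^{(2)}$ by replacing $X_2$ by $X_2-\xi X_1$. Then $v$ is a randomized function of $(Z^{(2)},\Xi,\Gamma+\xi)$. As in Step 1, $v$ and $\xi$ are independent given $Z^{(2)}$, up to total variation $o(1)$.

Given $Z^{(2)}$, the vector $x=\sqrt N\operatorname{vec}(\xi)$ is centred Gaussian with covariance $V=(G/N)^{-1}\otimes I_b$. The matrix $W=G/N-I$ satisfies $\mathbb E\|W\|_F^2\le1$ and $\mathbb E(\operatorname{tr}W)^2\le1$. When $\|W\|_2\le1/2$,
$$|\operatorname{tr}V-b^2|\le b\,(|\operatorname{tr}W|+2\|W\|_F^2).$$
Hence $\mathcal H=\{V\preceq2I,\ |\operatorname{tr}V-b^2|\le Cb\}$ has probability at least $1-c_1/8$.

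Let $\phi(s)=1/(1+e^s)$ and $g(x)=\phi\{(\|x\|^2-b^2)/(\lambda b)\}$. Choose the constant $\lambda\ge160$ so large that, on $\mathcal H$, the argument of $\phi$ lies in $[-1,1]$ with conditional probability at least $1/2$.

Fix $y$ with $\|y\|^2\le b$, and expand $g(x+y)$ in the term $2\langle x,y\rangle$. The linear term has mean zero by symmetry. Since $-\phi'\ge1/10$ on $[-1,2]$ and $|\phi''|\le1$, on $\mathcal H$ we get
$$\mathbb E\{g(x)-g(x+y)\mid Z^{(2)}\}\ge\frac{\|y\|^2}{20\lambda b}-\frac{4\|y\|^2}{\lambda^2b^2}\ge\frac{\|y\|^2}{40\lambda b}.$$
By Anderson's (1955) inequality, the left side is always nonnegative and is nondecreasing along rays in $y$. As $0\le g\le1$, it follows from (5.9) that
$$\mathrm{TV}(\xi+v,\xi)\ge c\,\mathbb E\big[1_{\mathcal H}\min\{1,N\|v\|_F^2/b\}\big]-o(1)\ge cb\eta_*-o(1).$$
Combine this with (5.7) and let $t\to\infty$. If $(N-M)/N$ is at most a small enough multiple of $\eta_*$, we obtain $\varepsilon\ge cb\eta_*$. ∎

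### 5.4 Proof of Corollary 1

We have $V_k=Y_kY_k^\top$, and partial correlations are scale invariant. At cost $\varepsilon$ we may therefore assume that the $Y_k$ are Gaussian. A Schur complement of a Wishart matrix is Wishart. So $\hat r_{k,ab}$ is distributed as the uncentred sample correlation of $\nu_k+1\ge N_k/2$ Gaussian pairs with correlation $r_{k,ab}$. This gives the exact $t_{\nu_k}$ null law in (a). Bernstein's inequality for the three sample second moments, with a union bound, gives (b). ∎

### 5.5 Preliminary lemmas

We use the following known results.

**(F1)** (Davidson and Szarek, 2001.) For $d\le N$, the singular values of a $d\times N$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. In particular, if $N\ge6d$, then $\|S-I\|_2\le8\sqrt{d/N}$ with probability at least $1-2e^{-d}$.

**(F2)** (Bakry–Émery criterion; see Anderson et al., 2010, Section 4.4.) Let $\nu\propto e^{-V}$ on Euclidean space or a compact connected manifold, with $\mathrm{Ric}+\nabla^2V\succeq aI$ and $a>0$. Then
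$$\operatorname{Var}_\nu f\le a^{-1}\mathbb E_\nu\|\nabla f\|^2,\qquad \mathrm{KL}(\nu'\|\nu)\le(2a)^{-1}\mathbb E_{\nu'}\|\nabla\log(d\nu'/d\nu)\|^2,$$
and 1-Lipschitz functions are sub-Gaussian with variance proxy $1/a$. By convex approximation, the same holds on convex subsets of Euclidean space. In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$. For $N\ge 2d\ge4$, the matrix $Q$ is $\sqrt N$ times $d$ rows of a Haar element of $SO(N)$, so it satisfies these inequalities with $a\ge c$.

**(F3)** (Pisier, 2014, in the form of Franks et al., 2026, Theorem C.1.) Let $X_1,\dots,X_h$ be independent $d\times d$ standard Gaussian matrices, and let $s\ge2$. With probability at least $1-s^{-cd}$, every traceless $H$ satisfies $\|\sum_rX_rHX_r^\top\|_F\le Cs^2\sqrt h\,d\,\|H\|_F$.

**(F4)** (Bai and Yin, 1988.) If $S_L\sim\mathcal W_L$, $d\to\infty$ and $L/d\to\infty$, then the spectral distribution of $\sqrt{L/d}\,(S_L-I)$ converges in probability to the semicircle law on $[-2,2]$.

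In Lemmas 1 and 2 we keep the setting of Section 5.1 and Assumptions 1 and 2. Let $\mathcal V_j$ be the space of traceless symmetric $p_j\times p_j$ matrices. For a $p_j\times p_j$ matrix acting on mode $j$, write $|H|=\sqrt{N_j}\|H\|_F$. For a tuple, write $|A|^2=\sum_j|A_j|^2$. A map into $\mathcal V_j$ is *equivariant* if multiplying mode $j$ of its argument by an orthogonal matrix conjugates its value by that matrix. The first lemma is the extension device of He and Cheng (2026).

**Lemma 1.** *An equivariant $\ell$-Lipschitz map from an invariant subset of $\mathbb Q$ to $(\mathcal V_j,|\cdot|)$ extends to such a map $f$ on $\mathbb Q$. It satisfies $\mathbb E|f|^2\le C\ell^2p_j^2$, and $\|f\|_2\le C\ell\sqrt{(p_j+t)/N_j}$ with probability at least $1-2e^{-t}$.*

*Proof.* Extend by Kirszbraun's theorem and average over $O(p_j)$. The mean of $f$ is traceless and commutes with $O(p_j)$, so it is zero. Apply (F2) to the coordinates of $f$, and to $x^\top fx$ for $x$ in a $1/4$-net of the unit sphere. ∎

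**Lemma 2.** *There is an event $\mathcal G'\subset\mathbb Q$ of probability at least $1-Ce^{-cp_1}$ on which (2.2), computed from $Q_1,\dots,Q_n$, has a unique minimizer. Its $k$th factor $T$ has the following properties.*

*(a) $\mathbb E\{1_{\mathcal G'}N\|T-I\|_F^2/d\}\le C\delta$.*

*(b) On $\mathcal G'$, the matrix $T-I$ agrees with an equivariant $C\sqrt\eta$-Lipschitz map $\mathbb Q\to(\mathcal V_k,|\cdot|)$.*

*Proof.* For a list $u=(u_1,\dots,u_n)$ of tensors with $\|u_i\|^2=p$, write $Hu_i=u_i\times_jH$ and
$$G_j(u)=N_j^{-1}\sum_iu_{i(j)}u_{i(j)}^\top-I\in\mathcal V_j.$$
Put $\rho=C_0p_1/\sqrt{np}$ and $\gamma=\rho+\eta$, where $C_0$ is a large constant. Call $u$ *regular* if, for all $j\ne l$, $H\in\mathcal V_j$ and $H'\in\mathcal V_l$,
$$\|G_j(u)\|_2\le\frac\rho2,\qquad|\langle Hu,H'u\rangle|\le\rho|H||H'|,\qquad\sum_i\langle u_i,Hu_i\rangle^2\le C_0^2\eta p|H|^2.\tag{5.10}$$
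The first condition implies $\|Hu\|^2\le2|H|^2$ for every $p_j\times p_j$ matrix $H$.

Set $u_i=\sqrt p\,Q_i/\|Q_i\|$ and $s_i=\|Q_i\|^2/p$. Let $\mathcal G$ be the event that $u$ is regular and $\max_i|s_i-1|\le C_0\sqrt\eta$. It is invariant under orthogonal maps of each mode, and $Q\mapsto u$ is $C$-Lipschitz on it.

**Step 1: $\mathcal G$ is likely.** Consider first the Gaussian tensors $Z_i$, and let $q=cp_1$ with $c$ small. By (F1), $\|G_j(Z)\|_2$ has $L^q$ norm at most $Cp_1/\sqrt{np}$.

For the second condition, slice $Z$ into $h=np/(p_jp_l)$ matrices of size $p_j\times p_l$, and regard them as corners of $p_1\times p_1$ Gaussian matrices. By (F3), the best constant in that condition has $L^q$ norm at most $Cp_1\sqrt{h/(N_jN_l)}=Cp_1/\sqrt{np}$.

For the third condition, divide the sample into $\lceil n/p_1\rceil$ groups of size at most $p_1$. Apply (F3) to each group, with the sample index as the second mode and $h=p/p_j$. The numbers $\langle Z_i,HZ_i\rangle$ are diagonal entries of the resulting matrix. By Minkowski's inequality, the supremum of $\sum_i\langle Z_i,HZ_i\rangle^2/|H|^2$ has $L^{q/2}$ norm at most $C\lceil n/p_1\rceil p_1^2/n\le C\eta p$.

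Let $z_i=\sqrt p\,Z_i/\|Z_i\|$. Since $\mathbb E(Z_i\otimes Z_i\mid z)=z_i\otimes z_i$, Jensen's inequality transfers all three moment bounds to $z$. By Markov's inequality, with probability at least $1-Ce^{-cp_1}$ the list $z$ satisfies (5.10) with a fixed constant in place of $C_0$. By (F1) and Assumption 1, we may also require
$$\|S-I\|_2\le\rho_0:=Cp_1/\sqrt{np},\qquad\max_i\big|\|Z_i\|^2/p-1\big|\le C\sqrt{p_1/p}.$$
Then $u_i=c_iS^{-1/2}z_i$ with $|c_i-1|\le C\rho_0$. Consequently
$$\|G_j(u)\|_2\le C\rho_0,\qquad\|u_i-z_i\|\le C\rho_0\sqrt p,\qquad\|H(u-z)\|\le C\rho_0|H|.$$
The Cauchy–Schwarz inequality now gives (5.10) for $u$ when $C_0$ is large. The bound on the $s_i$ also holds. Thus $\mathbb P(\mathcal G)\ge1-Ce^{-cp_1}$.

**Step 2: a contraction.** Let $\mathcal B=\{A:A_j\in\mathcal V_j,\ \|A_j\|_2\le\rho\text{ for all }j\}$. For $A\in\mathcal B$, let $\Omega_j=(I+A_j)^{-1}$ act on mode $j$. Let $\Omega$ be the product of these operators, and $\Omega_{-j}$ the product without $\Omega_j$. Define $R_j(A,u)\in\mathcal V_j$ by requiring, for all $H\in\mathcal V_j$,
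$$N_j\langle H,R_j\rangle=\sum_i\big\{w_i\langle u_i,H\Omega_{-j}u_i\rangle-\langle u_i,Hu_i\rangle\big\},\qquad w_i=\frac1{1+\langle u_i,(\Omega-I)u_i\rangle/p}.\tag{5.11}$$
Note that $R(0,u)=0$. We claim that, for regular $u,u'$ and $A,A'\in\mathcal B$,
$$|R(A,u)-R(A',u')|\le C\gamma|A-A'|+C\rho\|u-u'\|.\tag{5.12}$$

On the segment from $u$ to $u'$, the bounds $\|u_i\|^2\le p$ and $\|Hu\|^2\le2|H|^2$ persist by convexity, and $|w_i-1|\le C\rho$. The gradient of (5.11) in $u_i$ is
$$2(w_i\Omega_{-j}-I)Hu_i-\frac2pw_i^2\langle u_i,H\Omega_{-j}u_i\rangle(\Omega-I)u_i.$$
Its norm is at most $C\rho\|Hu_i\|$. This gives the second term of (5.12).

Now fix a regular $u$ and differentiate in $A_l$, in a direction $H'\in\mathcal V_l$. With a dot denoting this derivative, we obtain
$$\sum_iw_i\langle Hu_i,\dot\Omega_{-j}u_i\rangle-\frac1p\sum_iw_i^2\langle u_i,H\Omega_{-j}u_i\rangle\langle u_i,\dot\Omega u_i\rangle.$$
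Since $\dot\Omega_l=-\Omega_lH'\Omega_l$, we have $\|(\dot\Omega+H')u\|\le C\rho|H'|$. The same bound holds for $\dot\Omega_{-j}$ when $l\ne j$.

The first sum vanishes if $l=j$. Otherwise its absolute value is at most $C\rho|H||H'|$, by the second condition in (5.10). By the third condition and Cauchy–Schwarz, the second term is at most $C(\sqrt\eta+\rho)^2|H||H'|\le C\eta|H||H'|$ in absolute value. This proves (5.12).

Let $\Pi_{\mathcal B}$ be the projection onto $\mathcal B$ in the norm $|\cdot|$. By (5.12), the map $A\mapsto\Pi_{\mathcal B}\{G(u)+R(A,u)\}$ is a contraction. Write $A$ for its fixed point, and $R=R(A,u)$. The map $G$ is $C$-Lipschitz on regular lists. Hence, as functions of $Q\in\mathcal G$, the map $A$ is $C$-Lipschitz and $R$ is $C\gamma$-Lipschitz. Their components are equivariant.

**Step 3: the fixed point is the estimator.** By Lemma 1, there is an event $\mathcal G'\subset\mathcal G$ of probability at least $1-Ce^{-cp_1}$ on which
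$$\|R_j\|_2\le C\gamma p_1/\sqrt{np}\le\rho/4\quad\text{for all }j.$$
On $\mathcal G'$ the projection is inactive, so $A=G+R$ lies in the interior of $\mathcal B$.

The stationarity equations of (2.2) are $I+A_j=F_j$, where
$$F_j=N_j^{-1}\sum_iw_i\,u_{i(j)}(\Omega_{-j}u_i)_{(j)}^\top.$$
We have $F_j^\circ=G_j+R_j=A_j$, so $F_j-(I+A_j)$ is a multiple of $I$. This multiple is zero because $\operatorname{tr}(\Omega_jF_j)=p_j$.

By geodesic convexity, this stationary point is a minimizer and the set of minimizers is connected. Every minimizer in $\mathcal B$ is a fixed point of the contraction. The minimizer is therefore isolated, hence unique, and $T=I+A_k$.

**Step 4: proof of (b).** Since $QQ^\top=NI$,
$$G_k=N^{-1}\sum_i(1-s_i)\big(u_{i(k)}u_{i(k)}^\top\big)^\circ.$$
For $Q,Q'\in\mathcal G$ we have $\|s-s'\|\le C\|Q-Q'\|_F/\sqrt p$. Change $s$ first, using the dual form of the third condition in (5.10). Then change $u$, using $|1-s_i'|\le C_0\sqrt\eta$. This gives
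$$|G_k(Q)-G_k(Q')|\le C\sqrt{\eta p}\,\|s-s'\|+C\sqrt\eta\,\|u-u'\|\le C\sqrt\eta\,\|Q-Q'\|_F.$$
Since $\gamma\le C\sqrt\eta$, part (b) follows from Lemma 1 applied to $G_k+R_k$.

**Step 5: proof of (a).** Put $\omega_i=1/\max(s_i,1/2)-1$. On $\mathcal G$, the matrix $G_k$ equals
$$\tilde G=N^{-1}\sum_i\omega_i\big(Q_{i(k)}Q_{i(k)}^\top\big)^\circ,$$
which is equivariant and so has mean zero. We have $\omega_i^2s_i\le2(s_i-1)^2$ and $\|\nabla\omega_i\|\le C/\sqrt p$. Apply (F2) to $N\langle H,\tilde G\rangle$ and sum over a Frobenius-orthonormal basis of $\mathcal V_k$, for which $\sum_HH^2\preceq dI$. By (5.2) with $L=p/d$,
$$N^2\,\mathbb E\|\tilde G\|_F^2\le C\sum_i\mathbb E\Big\{dp\,\omega_i^2s_i+p^{-1}\big\|(Q_{i(k)}Q_{i(k)}^\top)^\circ\big\|_F^2\Big\}\le Cnd.$$
Thus $\mathbb E\,1_{\mathcal G}|G_k|^2\le Cd^2/p$.

If $k\ge2$, Lemma 1 gives $\mathbb E\,1_{\mathcal G}|R_k|^2\le C\gamma^2d^2$. If $k=1$, then (5.12) and $R(0,u)=0$ give $|A_1|\le2|G_1|+C\gamma\sum_{j\ge2}|A_j|$ on $\mathcal G'$, while Lemma 1 gives $\mathbb E\,1_{\mathcal G}|A_j|^2\le Cp_j^2$. In both cases,
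$$\mathbb E\,1_{\mathcal G'}|A_k|^2/d\le C(p_1/p+\gamma^2p_2).$$
This is at most $C\delta$, because $\gamma^2\le C\{p_1^2/(np)+p_1^2/p^2\}$ and $p_1p_2\le p$. ∎

The next lemma uses the second moment method familiar from testing an identity covariance (Cai and Ma, 2013). A bound of the type in (b) also appears in Axelrod et al. (2022).

**Lemma 3.** *Let $N\ge d\ge2$.*

*(a) For every $T\succ0$, $\ \overline{\mathrm{TV}}(\mathcal W_N^T,\mathcal W_N)\le CN\|T-I\|_F^2/d$.*

*(b) If $\max(d,N/2)\le M\le N$, then $\overline{\mathrm{TV}}(\mathcal W_M,\mathcal W_N)\le Cd(N-M)/N$.*

*Proof.* Write a $d\times d$ standard Gaussian matrix as $X=OP$, where $P=(X^\top X)^{1/2}$ is independent of the Haar matrix $O$. By Schur's lemma there is a scalar $\lambda$ with $\mathbb E(PFP)=\lambda F$ for all traceless symmetric $F$. Take $F=e_1e_2^\top+e_2e_1^\top$. The arithmetic–geometric mean inequality gives
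$$\lambda\ge\mathbb E(P_{11}P_{22})\ge\frac{\mathbb E\{(\operatorname{tr}P)^2-\operatorname{tr}P^2\}}{d(d-1)}\ge\mathbb E|\det X|^{2/d}\ge cd.$$
The last step uses Jensen's inequality and the fact that $(\det X)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_d^2$ variables.

Let $F$ be traceless and symmetric, with eigenvalues $f_i$, and suppose that $x=N\|F\|_F^2/d\le c$. Since $\sum_{i,j}f_if_j=0$, Jensen's inequality gives
$$\mathbb Ee^{N\operatorname{tr}(FOFO^\top)}\le\mathbb E\exp\Big(\frac N\lambda\sum_{i,j}f_if_jX_{ij}^2\Big)\le e^{Cx^2}.\tag{5.13}$$

For (a), we may assume that $N\|T-I\|_F^2/d$ is small. Rescale $T$ so that $F=T-I$ is traceless. This increases $\|F\|_F$ by at most a constant factor. Put $E=FOFO^\top$. Gaussian integration gives
$$1+\chi^2(\mathcal W_N^T\|\mathcal W_N)=\mathbb E\det(I-E)^{-N/2}\le\mathbb E\exp\Big\{\frac N2\big(\operatorname{tr}E+\|E\|_F^2\big)\Big\}.$$
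Here $\|E\|_F^2=\|F\|_F^4/d+\operatorname{tr}\{(F^2)^\circ O(F^2)^\circ O^\top\}$. Apply Cauchy–Schwarz, and then (5.13) to $F$ and to $(F^2)^\circ$. The right side is at most $e^{Cx^2}$, which proves (a).

Part (b) follows from (a), (5.1) and (5.2). ∎

The last lemma compares two Wishart mixtures that may both be far from $\mathcal W_N$. Its first step uses Schwinger–Dyson equations in the manner of Collins et al. (2009).

**Lemma 4.** *Let $d\ge4$, $d/N\le c$, $0<\theta\le c$ and $\sigma=\theta\sqrt{d/N}$. Let $T=(I-\sigma A)^{-1}$ and $T'=(I-\sigma A')^{-1}$, where $A$ and $A'$ are symmetric with spectral norms at most $10$. Then, for every $m\ge1$,*
$$\mathrm{TV}(\mathcal W_N^T,\mathcal W_N^{T'})\le C_m\theta\Big(1+d\theta^m+\max_{j\le m}|\operatorname{tr}A^j-\operatorname{tr}A'^j|\Big)+4e^{-d}.$$

*Proof.* Put $\Delta=\max_{j\le m}|\tau(A^j)-\tau(A'^j)|$ and $\beta=50\theta$. Fix a symmetric $X$ with $\|X\|_2\le1$, and put $Y=OAO^\top/10$. Let $\langle\cdot\rangle$ denote expectation under the measure on $SO(d)$ with density proportional to $\exp\{\beta d\operatorname{tr}(XY)\}$. Define $\langle\cdot\rangle'$ in the same way from $A'$.

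**Step 1.** We show that
$$\|\langle Y\rangle-\langle Y\rangle'\|_2\le C_m(\Delta+d^{-1}+\beta^m).\tag{5.14}$$
The exponent has Hessian bounded by $4\beta d$, so (F2) holds with $a=d/16$. If a word $w$ in $X$ and $Y$ has at most $\ell$ letters $Y$, then $\tau(w)$ is $2\ell/\sqrt d$-Lipschitz in $O$. For any other word $w'$ we therefore have
$$\|\langle\tau(w)w'\rangle-\langle\tau(w)\rangle\langle w'\rangle\|_2\le C\ell/d.\tag{5.15}$$

Let $\Phi$ be a word that begins and ends with $Y$ and has $r$ maximal blocks of $Y$'s. Write $\Phi=L_sY^{j_s}R_s$ around its $s$th block. Let $E$ run over the matrices $e_ae_b^\top-e_be_a^\top$ with $a<b$. Along $O\mapsto e^{tE}O$, the derivative of $Y^j$ is $EY^j-Y^jE$. We also have $\sum_EEHE=H^\top-(\operatorname{tr}H)I$ for every $H$, and $\sum_EE\operatorname{tr}(EH)=-2H$ for antisymmetric $H$.

By Haar invariance, the derivative of $\Phi\exp\{\beta d\operatorname{tr}(XY)\}$ in direction $E$ integrates to zero. Multiply on the right by $E$, sum over $E$ and divide by $d$. This gives
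$$\sum_{s=1}^r\big\langle\tau(R_s)L_sY^{j_s}-\tau(Y^{j_s}R_s)L_s\big\rangle=2\beta\langle\Phi(YX-XY)\rangle+\mathrm{err},\qquad\|\mathrm{err}\|_2\le\frac{2r}d.\tag{5.16}$$
The first term for $s=r$ is $\langle\Phi\rangle$. Every other word on the left has fewer than $r$ blocks, except in $\tau(\Phi)$, which occurs at $s=1$. If $r\ge2$, cyclicity makes $\tau(\Phi)$ the normalized trace of a word with $r-1$ blocks. If $r=1$, it equals $\tau((A/10)^{j_1})$.

Let $D_\ell$ be the supremum of $\|\langle w\rangle-\langle w\rangle'\|_2$ over words with at most $\ell$ letters $Y$. Powers of $X$ at either end of a word are deterministic and can be removed. Subtract the two versions of (5.16), factor the products by (5.15), and induct on the number of blocks. For $\ell\le m$ this yields
$$D_\ell\le C_m(\Delta+d^{-1}+\beta D_{\ell+1}).$$
Since $D_{m+1}\le2$, iteration proves (5.14).

**Step 2.** By (F1), both mixtures give mass at least $1-2e^{-d}$ to the convex set
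$$\mathcal C=\{S:\|S-I\|_2\le10\sqrt{d/N}\}.$$
The density of $\mathcal W_N^T$ is proportional to $(\det S)^{(N-d-1)/2}e^{-N\operatorname{tr}(S)/2}e^{h_A(S)}$, where
$$h_A(S)=\log\mathbb E_O\exp\Big\{\frac{N\sigma}2\operatorname{tr}\big(OAO^\top(S-I)\big)\Big\}.$$
For $S\in\mathcal C$, put $X=(S-I)/(10\sqrt{d/N})$. The exponent is then $\beta d\operatorname{tr}(XY)$. Hence $\nabla h_A=5N\sigma\langle Y\rangle$, and by (F2),
$$\nabla^2h_A[H,H]=25N^2\sigma^2\operatorname{Var}\{\operatorname{tr}(HY)\}\le C\theta^2N\|H\|_F^2,$$
where the variance is under $\langle\cdot\rangle$.

On $\mathcal C$, the negative logarithm of the Wishart factor has Hessian at least $N/16$. Both conditioned mixtures therefore satisfy (F2) with $a=N/32$. By (5.14), their Kullback–Leibler divergence is at most
$$\frac{16}N\sup_{\mathcal C}\|\nabla h_A-\nabla h_{A'}\|_F^2\le C_m\theta^2d^2(\Delta+d^{-1}+\theta^m)^2.$$
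Apply Pinsker's inequality and add the masses outside $\mathcal C$. ∎
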